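\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pb}{\overline{\Phi}}

\title{Gaussian Guarantees from a Single Calibration Point,\\ with Applications to Tuning DP-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To tune the noise level, subsampling ratio and training length of DP-SGD, one calibrates every candidate to a common target $(\veps_0,\delta_0)$. The cost of tuning and the success of attacks, however, depend on the rest of each candidate's privacy curve. We determine what calibration implies about that curve, for the standard all-iterates analysis of Poisson-subsampled DP-SGD with add/remove neighbors and arbitrary schedules fixed before each run. At every $\veps\le\veps_0$, a calibrated run is at least as private as the Gaussian mechanism with the same target. Its whole curve is dominated by a Gaussian mechanism combined with a probability of outright disclosure, with no loss at $\veps_0$. A R\'enyi bound at one sufficiently large order gives the exact $(\veps,\delta)$-values of the Gaussian mechanism with that R\'enyi bound, for all $\veps$ up to an explicit threshold. On this range the conversion is optimal. These results are non-asymptotic and hold for every Gaussian location mixture compared with a single Gaussian. They give closed-form guarantees for hyperparameter tuning, on the full data or on a random subset, that are uniform over all calibrated search spaces.
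\end{abstract}

\section{Introduction}

Three hyperparameters of differentially private stochastic gradient descent (DP-SGD) enter its privacy guarantee: the noise level $\sigma$, the subsampling ratio $\gamma$ and the number of steps $T$. They are usually explored by fixing a target $(\veps_0,\delta_0)$ and adjusting $\sigma$ to each choice of $(\gamma,T)$. The candidates then share one point of their privacy curves and differ elsewhere. The difference matters. Sharp analyses of private tuning use the curve at values of $\veps$ well below $\veps_0$, and so do bounds on composition and on membership inference.

\citet{kk} meet this difficulty when they tune DP-SGD on a random subset of the data. They take the maximum of the candidates' R\'enyi differential privacy (RDP) curves over a finite grid, or require all curves to lie below a line. They argue that little is lost because DP-SGD often behaves approximately like a Gaussian mechanism, and they ask for accounting that is more accurate than RDP. The Gaussian approximation can be very poor, though, and a large search space may contain configurations for which it fails.

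We show that the half of the approximation needed for a privacy guarantee is an exact inequality. Below the calibration point, no choice of $(\gamma,\sigma,T)$ is less private than the Gaussian mechanism. The same structure removes, on an explicit range, the loss in converting RDP to $(\veps,\delta)$-DP. For example, any run calibrated to $(1,10^{-5})$ has membership inference advantage at most $0.107$, while a general $(1,10^{-5})$-DP mechanism can have advantage $0.462$. The standard conversion turns the RDP curve of the corresponding Gaussian mechanism into $\veps=1.09$. Ours gives $\veps=1$ for every DP-SGD run that satisfies this RDP bound at order $16$ alone.

Throughout, neighboring datasets differ by adding or removing a record, schedules are fixed before each run, and calibration refers to the usual analysis in which all iterates are released.

\subsection{Related Work on Calibration and Accounting}

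Private selection with a random number of runs is due to \citet{lt} and \citet{ps}. \citet{krw} analyze it through privacy profiles. To tune $\sigma$ and $T$, they take two points from a Gaussian profile and check both for each candidate. Our first theorem shows that the check at the larger $\veps$ implies the other.

Gaussian differential privacy and its central limit theorem for DP-SGD are due to \citet{drs} and \citet{bu}. \citet{gomez} fit Gaussian guarantees to numerically computed curves. \citet{hayes} and \citet{kaissis} show that configurations with equal $(\veps,\delta)$ can differ substantially in their vulnerability to attacks. We identify the worst case. Numerical accountants \citep{kjh,gopi}, saddle-point approximations \citep{alghamdi} and recent bounds for random allocation \citep{sk,ertan} start from the parameters of a given configuration. Our bounds need only its calibration target.

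Conversions from RDP that hold for all mechanisms are given by \citet{balle20}, \citet{cks} and \citet{asoodeh}. Such conversions cannot recover the profile of the Gaussian mechanism \citep{zdw}. \citet{mtz} prove that one of the two orderings of neighboring datasets is always the worse one for the RDP of the subsampled Gaussian mechanism. \citet{lebeda} conjecture the same for its privacy profile under composition. This follows from our first theorem.

Our geometric tool is the inequality of \citet{ehrhard}. Its consequence for convex functions of a Gaussian vector (Lemma~\ref{lem:1d}) is known; see \citet{pv} and the related moment inequality of \citet{chen}. We also use sign-change arguments in the style of \citet{kn} and a one-dimensional case of the inequality of \citet{harge}.

\subsection{Our Contributions}

\begin{itemize}
\item We prove that once the privacy profile of DP-SGD exceeds a Gaussian profile, it stays above it (Theorem~\ref{thm:cross}). This gives the exact upper envelope of all configurations calibrated to a target (Corollary~\ref{cor:env}).
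\item We identify the extremal calibrated configurations. They are limits of two-step runs, with one full-batch step and one nearly noiseless step (Theorem~\ref{thm:ext}).
\item We give an RDP-to-DP conversion for DP-SGD that returns the exact Gaussian profile on an explicit range and is optimal there (Theorem~\ref{thm:rdp}).
\item We bound the cost of random search over calibrated candidates, and of tuning on a random subset, independently of the search space (Theorem~\ref{thm:tune} and Corollary~\ref{cor:split}).
\end{itemize}

\section{Background: DP, Dominating Pairs and DP-SGD}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $\Pb=1-\Phi$, and let $Z\sim\N(0,1)$. The \emph{privacy profile} of a pair of distributions is
$$
H_\veps(P\|Q)=\sup_E\,\{P(E)-e^\veps Q(E)\},\qquad \veps\in\R .
$$
Taking complements gives
\begin{equation}\label{eq:flip}
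H_\veps(Q\|P)=1-e^\veps+e^\veps H_{-\veps}(P\|Q).
\end{equation}
A mechanism $\M$ is $(\veps,\delta)$-DP if $H_\veps(\M(X)\|\M(Y))\le\delta$ whenever $X$ and $Y$ differ by adding or removing one record. RDP \citep{mironov} instead bounds the R\'enyi divergence
$$
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q\big[(dP/dQ)^\alpha\big],\qquad\alpha>1 .
$$

For $\mu>0$, the pair $(\N(\mu,1),\N(0,1))$ has in either order the profile \citep{bw}
\begin{equation}\label{eq:gauss}
g_\mu(\veps)=\sup_{z\in\R}\{\Pb(z-\mu)-e^\veps\Pb(z)\}
=\Pb\Big(\frac\veps\mu-\frac\mu2\Big)-e^\veps\,\Pb\Big(\frac\veps\mu+\frac\mu2\Big).
\end{equation}
For $\veps\ge0$ it increases continuously and strictly from $0$ to $1$ as $\mu$ grows. A target $(\veps_0,\delta_0)$ with $\veps_0\ge0$ and $0<\delta_0<1$ therefore has a unique \emph{Gaussian parameter} $\mu$, defined by $g_\mu(\veps_0)=\delta_0$.

A pair \emph{dominates} another pair if its profile is at least as large for all $\veps\in\R$. It dominates a mechanism $\M$ if it dominates $(\M(X\cup\{x\}),\M(X))$ for all $X$ and $x$. By \eqref{eq:flip}, the reversed pair then dominates the reversed outputs. Products of dominating pairs dominate adaptive compositions \citep[Thm.~10]{zdw}.

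Step $t$ of DP-SGD \citep{abadi} includes each record independently with probability $\gamma_t$. It sums the included gradients, each clipped to norm $C$, and adds $\N(0,\sigma_t^2C^2I)$ noise. The model update is a function of these noisy sums. A \emph{configuration} is a finite schedule $(\gamma_t,\sigma_t)_{t\le T}$ with $\gamma_t\in[0,1]$ and $\sigma_t>0$, fixed before the run.

\begin{thm}[\citealp{zdw}, Thms.~10 and 11]\label{thm:zdw}
DP-SGD is dominated by the pair
\begin{equation}\label{eq:pair}
P=\bigotimes_{t=1}^T\big[(1-\gamma_t)\N(0,1)+\gamma_t\N(1/\sigma_t,1)\big],\qquad Q=\N(0,I_T).
\end{equation}
\end{thm}

This pair is attained when all noisy sums are released, $x$ has a constant gradient of norm $C$, and all other gradients vanish. Standard RDP and numerical accountants bound its divergences.

\begin{thm}[\citealp{ehrhard}]\label{thm:ehr}
Let $Q=\N(0,I_d)$ and $a,b\in\R$. If $A,B\subset\R^d$ are closed and convex with $Q(A)\ge\Phi(a)$ and $Q(B)\ge\Phi(b)$, then
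$Q(tA+(1-t)B)\ge\Phi(ta+(1-t)b)$ for all $t\in[0,1]$.
\end{thm}

\section{DP-SGD Calibrated at a Single Point}

\subsection{Our Approach: Convexity of the Privacy Loss}

We use only one property of \eqref{eq:pair}.

\begin{defn}\label{def:lc}
A pair $(P,Q)$ is \emph{log-convex} if $Q=\N(0,I_d)$ and $dP/dQ=e^F$ for a convex function $F:\R^d\to\R$. A mechanism is \emph{calibrated to} $(\veps_0,\delta_0)$ if it is dominated by a log-convex pair with $H_{\veps_0}(P\|Q)\le\delta_0$. A DP-SGD configuration is calibrated if this inequality holds for its pair \eqref{eq:pair}.
\end{defn}

Every location mixture $P=\int\N(a,I_d)\,\pi(da)$ gives a log-convex pair, since
$$
\frac{dP}{dQ}(y)=\int e^{\langle a,y\rangle-\|a\|^2/2}\,\pi(da)
$$
is finite, positive and log-convex by H\"older's inequality. This includes \eqref{eq:pair} and its version for DP-SGD run on a Poisson subsample. It also includes the dominating pairs used for balls-and-bins sampling \citep{chua} and for matrix mechanisms under that sampling scheme \citep{cc}.

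Ehrhard's inequality reduces any such pair to one dimension and preserves the convexity. All proofs are in the appendices.

\begin{lem}\label{lem:1d}
For every log-convex pair there is a convex nondecreasing $h:\R\to\R$ such that $h(Z)$ has the law of $F$ under $Q$. In particular, $\E e^{h(Z)}=1$ and $\E e^{\alpha h(Z)}=e^{(\alpha-1)D_\alpha(P\|Q)}$, and
\begin{equation}\label{eq:R}
H_\veps(P\|Q)=\sup_{z\in\R}\{R(z)-e^\veps\Pb(z)\},\qquad R(z)=\int_z^\infty e^{h(y)}\varphi(y)\,dy .
\end{equation}
\end{lem}

Gaussian mechanisms correspond to affine $h$. Each theorem below comes from comparing a convex function with a line.

\subsection{Privacy Analysis from One $(\veps,\delta)$-Value}

\begin{thm}[Single crossing]\label{thm:cross}
Let $(P,Q)$ be log-convex, $\mu>0$ and $\veps_0\in\R$. If $H_{\veps_0}(P\|Q)\le g_\mu(\veps_0)$, then
$$
H_\veps(P\|Q)\le g_\mu(\veps)\qquad\text{for all }\veps\le\veps_0 .
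$$
\end{thm}

\begin{cor}\label{cor:env}
Let $\mu$ be the Gaussian parameter of a target $(\veps_0,\delta_0)$.
\begin{enumerate}
\item[(a)] Every log-convex pair satisfies $H_\veps(Q\|P)\le H_\veps(P\|Q)$ for all $\veps\ge0$.
\item[(b)] A mechanism calibrated to $(\veps_0,\delta_0)$ is $(\veps,g_\mu(\veps))$-DP for all $\veps\in[0,\veps_0]$. A test for the presence of a record with false positive rate $a\ge\Pb(\veps_0/\mu+\mu/2)$ has true positive rate at most $\Phi(\Phi^{-1}(a)+\mu)$.
\item[(c)] For every $\veps\in\R$, the supremum of $H_\veps(P\|Q)$ over all DP-SGD configurations calibrated to $(\veps_0,\delta_0)$ equals $g_\mu(\min\{\veps,\veps_0\})$.
\end{enumerate}
\end{cor}

Part (a), applied to \eqref{eq:pair}, is the inequality conjectured by \citet{lebeda}. In part (c), full-batch training attains the supremum for $\veps\le\veps_0$. For larger $\veps$, calibration gives nothing beyond $\delta_0$.

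These two regimes have different worst cases. To describe the worst cases for the whole curve, let $\nu\ge0$ and $0\le\tau<1$. Define $G_{\nu,\tau}$ as the pair whose second distribution is $\N(0,1)$ and whose first distribution outputs a symbol $\bot$ with probability $\tau$ and a draw from $\N(\nu,1)$ otherwise. The symbol $\bot$ discloses that the record is present. The profile of this pair is
\begin{equation}\label{eq:gnt}
g_{\nu,\tau}(\veps)=\sup_{z\in\R}\{1-(1-\tau)\Phi(z-\nu)-e^\veps\Pb(z)\},
\end{equation}
which is nondecreasing in both $\nu$ and $\tau$.

\begin{thm}[Extremal configurations]\label{thm:ext}
\leavevmode
\begin{enumerate}
\item[(a)] For every log-convex pair and every $\veps_0\ge0$, there are $\nu\ge0$ and $\tau\in[0,1)$ such that
$$
H_\veps(P\|Q)\le g_{\nu,\tau}(\veps)\quad\text{for all }\veps\in\R,\qquad\text{with equality at }\veps=\veps_0 .
$$
\item[(b)] Every $g_{\nu,\tau}$ is the pointwise limit of the profiles of two-step DP-SGD configurations, each dominated by $G_{\nu,\tau}$.
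\end{enumerate}
\end{thm}

After increasing $\nu$ if necessary, every calibrated configuration is dominated by a member of the one-parameter family $\{G_{\nu,\tau}:g_{\nu,\tau}(\veps_0)=\delta_0\}$. Conversely, each member is a limit of calibrated configurations. This family plays for DP-SGD the role that randomized response with a disclosure event plays for general $(\veps_0,\delta_0)$-DP mechanisms \citep{kov}. One consequence is a composition theorem that needs only the reported targets.

\begin{cor}\label{cor:comp}
Fix targets $(\veps_i,\delta_i)$ with Gaussian parameters $\mu_i$, $i=1,\dots,k$, and put $\mu^2=\sum_i\mu_i^2$. Suppose run $i$ is calibrated to $(\veps_i,\delta_i)$, with a configuration that may depend on the outputs of earlier runs. Then the composition is $\big(\veps,\,g_\mu(\veps)+\sum_i\delta_i\big)$-DP for every $\veps\ge0$.
\end{cor}

Full-batch runs attain $g_\mu(\veps)$, so this bound is optimal up to the term $\sum_i\delta_i$.

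\subsection{Privacy Analysis from One RDP Order}

The Gaussian pair with parameter $\mu$ has $D_\alpha=\alpha\mu^2/2$. We now show that a log-convex pair satisfying this bound at one order inherits the Gaussian profile up to a threshold. Let
$$
\lambda(v)=\frac{\varphi(v)}{\Pb(v)}=\E[Z\mid Z>v].
$$
This function is strictly increasing and unbounded, and $\lambda(0)=\sqrt{2/\pi}$.

\begin{thm}[Conversion from RDP]\label{thm:rdp}
Let $\alpha>1$ and $\mu>0$ satisfy $(\alpha-1)\mu\ge\sqrt{2/\pi}$. Define $w\ge0$ and $\veps^*$ by
$$
\lambda(w)=(\alpha-1)\mu,\qquad \veps^*=\mu w+\mu^2/2 .
$$
Let $(P,Q)$ be log-convex with $D_\alpha(P\|Q)\le\alpha\mu^2/2$.
\begin{enumerate}
\item[(a)] For all $\veps\le\veps^*$ we have $H_\veps(P\|Q)\le g_\mu(\veps)$. A full-batch configuration attains equality.
\item[(b)] For $v\ge w$, put $\nu=\lambda(v)/(\alpha-1)$ and $c=e^{(\alpha-1)(\mu^2-\nu^2)/2}$. Then
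$$
H_\veps(P\|Q)\le c\,g_\nu(\nu v+\nu^2/2)\qquad\text{at }\ \veps=\nu v+\nu^2/2+\log c .
$$
These values of $\veps$ cover $[\veps^*,\infty)$.
\item[(c)] The range in (a) is maximal for log-convex pairs: for each $\veps>\veps^*$, some log-convex pair satisfies the R\'enyi bound and has $H_\veps(P\|Q)>g_\mu(\veps)$.
\end{enumerate}
\end{thm}

By Corollary~\ref{cor:env}(a), these bounds are $(\veps,\delta)$-DP guarantees for $\veps\ge0$. The divergence $D_\alpha(Q\|P)$ is not needed.

\begin{remark}[Calibration by one inequality]\label{rem:cal}
Let $\mu$ be the Gaussian parameter of $(\veps_0,\delta_0)$, and suppose $\veps_0\ge\mu^2/2$. For any order
\begin{equation}\label{eq:astar}
\alpha\ge\alpha^*:=1+\frac1\mu\,\lambda\Big(\frac{\veps_0}\mu-\frac\mu2\Big),
\end{equation}
Theorem~\ref{thm:rdp} applies with $\veps^*\ge\veps_0$. Take such an integer $\alpha$ and use the binomial expansion of $D_\alpha$ \citep{mtz}. A configuration is then calibrated to $(\veps_0,\delta_0)$ whenever
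$$
\sum_{t=1}^T\log\sum_{j=0}^\alpha\binom\alpha j(1-\gamma_t)^{\alpha-j}\gamma_t^{\,j}\,e^{j(j-1)/(2\sigma_t^2)}\le\frac{\alpha(\alpha-1)\mu^2}2 .
$$
\end{remark}

The random search of \citet{kk} requires the RDP curve to lie below a line through the origin at all orders in a list. The next statement shows that the largest order decides this. It also follows from the moment inequality of \citet{chen}.

\begin{cor}\label{cor:line}
For a log-convex pair, $D_\alpha(P\|Q)/\alpha$ is nondecreasing in $\alpha>1$.
\end{cor}

\section{Tuning Hyperparameters that Enter the DP Guarantee}

\subsection{Random Search over Calibrated Candidates}

Fix a target $(\veps_0,\delta_0)$ with Gaussian parameter $\mu$, and any data-independent distribution over candidates calibrated to it. The candidates may differ in noise level, subsampling ratio, length and schedule, and there may be infinitely many. Following \citet{ps}, draw a number $K$ with mean $m$, train $K$ independently drawn candidates, and release the best model with its hyperparameters. Scores are computed from the output of a run and public data. Ties are broken at random, and a fixed output is returned if $K=0$.

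We consider two laws for $K$. One is the Poisson distribution. The other is the truncated negative binomial distribution with parameters $\eta>-1$ and $\zeta\in(0,1)$, whose probability generating function $f$ satisfies $f(0)=0$ and $f'(x)\propto(1-(1-\zeta)x)^{-\eta-1}$.

\begin{thm}\label{thm:tune}
The tuning algorithm is $(\veps_0+\Delta,\,m\delta_0)$-DP, where
$$
\Delta=m\,\big(2\Phi(\mu/2)-1\big)
$$
for Poisson $K$, and
$$
\Delta=(1+\eta)\min_{0\le s\le\veps_0}\max\Big\{s,\ \log\big(1+(\zeta^{-1}-1)\,g_\mu(s)\big)\Big\}
$$
for truncated negative binomial $K$.
\end{thm}

The selection step of the proof follows \citet{krw}. What is new is that the bound obtained for Gaussian candidates holds for all calibrated candidates. For fixed $\veps_0$ and a fixed law of $K$, we have $\Delta\to0$ as $\delta_0\to0$, uniformly over search spaces. For general $(\veps_0,\delta_0)$-DP candidates, the negative binomial bound of \citet[Cor.~5.4]{krw} instead has an additional term that tends to $(1+\eta)\veps_0$.

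\subsection{Tuning on a Random Subset}

The first variant of \citet{kk} places each record in a tuning set $X_1$ independently with probability $q$. It tunes on $X_1$ and trains the final model on $X\setminus X_1$.

\begin{cor}\label{cor:split}
Tune on $X_1$ as in Theorem~\ref{thm:tune}, with $m\ge1$. Let the final run depend arbitrarily on the tuning output, subject to being calibrated to $(\veps_0,\delta_0)$. Releasing both outputs is
$$
\Big(\veps_0+\log\big(1-q+qe^\Delta\big),\ (1-q+qm)\,\delta_0\Big)\text{-DP}.
$$
\end{cor}

\section{Numerical Illustration}

Table~\ref{tab} evaluates the formulas at $\delta_0=10^{-5}$. The advantage of a membership test is its true positive rate minus its false positive rate. Its largest value is $(e^{\veps_0}-1+2\delta_0)/(e^{\veps_0}+1)$ for general mechanisms and $g_\mu(0)=2\Phi(\mu/2)-1$ for calibrated DP-SGD. The last column applies the conversion of \citet{cks} to the entire curve $\alpha\mu^2/2$:
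$$
\veps=\inf_{\alpha>1}\Big\{\frac{\alpha\mu^2}2+\frac{\log(1/\delta_0)-\log\alpha}{\alpha-1}+\log\Big(1-\frac1\alpha\Big)\Big\}.
$$
Theorem~\ref{thm:rdp} gives the value $\veps_0$ in the first column from any single order $\alpha\ge\alpha^*$.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
 & & \multicolumn{2}{c}{Largest advantage} & & $\veps$ by standard\\
$\veps_0$ & $\mu$ & general & DP-SGD & $\alpha^*$ & RDP conversion\\
\midrule
1 & 0.268 & 0.462 & 0.107 & 15.4 & 1.09\\
3 & 0.719 & 0.905 & 0.281 & 6.7 & 3.25\\
8 & 1.666 & 0.999 & 0.595 & 3.6 & 8.60\\
\bottomrule
\end{tabular}
\caption{Consequences of calibration at $\delta_0=10^{-5}$. The order $\alpha^*$ from \eqref{eq:astar} is rounded up.}
\label{tab}
\end{table}

For an example of tuning, take Poisson $K$ with $m=15$ and $q=0.1$, as in \citet{kk}, and the target $(1,10^{-5})$. Corollary~\ref{cor:split} gives $(1.34,\,2.4\cdot10^{-5})$-DP for every calibrated search space. The same calculation with the general advantage $0.462$ gives $\veps\approx5.6$.

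\section{Discussion}

Calibrating DP-SGD to one $(\veps,\delta)$-value, or to one sufficiently large RDP order, certifies a Gaussian privacy curve up to the calibration point. The noise level, subsampling ratio and training length can therefore be tuned under a single bound that does not depend on the search space.

The hypothesis concerns a log-convex dominating pair. A guarantee obtained in another way, for example by hiding intermediate iterates, need not satisfy it. Our proofs do not cover non-Gaussian noise, calibration under the substitution relation, or schedules chosen adaptively within a run. The last two are natural directions for further work. We also do not claim that the tuning bounds of Section~4 are tight. By Theorem~\ref{thm:ext}, a sharper black-box analysis only needs to treat candidates dominated by the pairs $G_{\nu,\tau}$.

\begin{thebibliography}{99}
\small
\bibitem[Abadi et al.(2016)]{abadi} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. \emph{CCS}, 2016.
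\bibitem[Alghamdi et al.(2023)]{alghamdi} W. Alghamdi, J. F. Gomez, S. Asoodeh, F. Calmon, O. Kosut and L. Sankar. The saddle-point method in differential privacy. \emph{ICML}, 2023.
\bibitem[Asoodeh et al.(2021)]{asoodeh} S. Asoodeh, J. Liao, F. Calmon, O. Kosut and L. Sankar. Three variants of differential privacy: Lossless conversion and applications. \emph{IEEE J. Sel. Areas Inf. Theory}, 2021.
\bibitem[Balle et al.(2020)]{balle20} B. Balle, G. Barthe, M. Gaboardi, J. Hsu and T. Sato. Hypothesis testing interpretations and R\'enyi differential privacy. \emph{AISTATS}, 2020.
\bibitem[Balle and Wang(2018)]{bw} B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. \emph{ICML}, 2018.
\bibitem[Bu et al.(2020)]{bu} Z. Bu, J. Dong, Q. Long and W. J. Su. Deep learning with Gaussian differential privacy. \emph{Harvard Data Science Review}, 2020.
\bibitem[Canonne et al.(2020)]{cks} C. Canonne, G. Kamath and T. Steinke. The discrete Gaussian for differential privacy. \emph{NeurIPS}, 2020.
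\bibitem[Chen(2023)]{chen} W.-K. Chen. A Gaussian convexity for logarithmic moment generating function. Preprint, 2023.
\bibitem[Choquette-Choo et al.(2024)]{cc} C. A. Choquette-Choo et al. Near exact privacy amplification for matrix mechanisms. arXiv:2410.06266, 2024.
\bibitem[Chua et al.(2025)]{chua} L. Chua et al. Balls-and-bins sampling for DP-SGD. \emph{AISTATS}, 2025.
\bibitem[Dong et al.(2022)]{drs} J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 84, 2022.
\bibitem[Ehrhard(1983)]{ehrhard} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53, 1983.
\bibitem[Ertan and van Dijk(2026)]{ertan} M. B. Ertan and M. van Dijk. Closed-form noise calibration against membership inference for random-allocation DP-SGD. arXiv:2610.09651, 2026.
\bibitem[Gomez et al.(2025)]{gomez} J. F. Gomez et al. Gaussian DP for reporting differential privacy guarantees in machine learning. Preprint, 2025.
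\bibitem[Gopi et al.(2021)]{gopi} S. Gopi, Y. T. Lee and L. Wutschitz. Numerical composition of differential privacy. \emph{NeurIPS}, 2021.
\bibitem[Harg\'e(2004)]{harge} G. Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Relat. Fields}, 130, 2004.
\bibitem[Hayes et al.(2023)]{hayes} J. Hayes, S. Mahloujifar and B. Balle. Bounding training data reconstruction in DP-SGD. \emph{NeurIPS}, 2023.
\bibitem[Kairouz et al.(2015)]{kov} P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. \emph{ICML}, 2015.
\bibitem[Kaissis et al.(2024)]{kaissis} G. Kaissis, S. Kolek, B. Balle, J. Hayes and D. Rueckert. Beyond the calibration point: Mechanism comparison in differential privacy. \emph{ICML}, 2024.
\bibitem[Karlin and Novikoff(1963)]{kn} S. Karlin and A. Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.}, 13, 1963.
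\bibitem[Koskela et al.(2020)]{kjh} A. Koskela, J. J\"alk\"o and A. Honkela. Computing tight differential privacy guarantees using FFT. \emph{AISTATS}, 2020.
\bibitem[Koskela and Kulkarni(2023)]{kk} A. Koskela and T. Kulkarni. Practical differentially private hyperparameter tuning with subsampling. arXiv:2301.11989, 2023.
\bibitem[Koskela et al.(2024)]{krw} A. Koskela, R. Redberg and Y.-X. Wang. Privacy profiles for private selection. arXiv:2402.06701, 2024.
\bibitem[Lebeda et al.(2024)]{lebeda} C. J. Lebeda, M. Regehr, G. Kamath and T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769, 2024.
\bibitem[Liu and Talwar(2019)]{lt} J. Liu and K. Talwar. Private selection from private candidates. \emph{STOC}, 2019.
\bibitem[Mironov(2017)]{mironov} I. Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem[Mironov et al.(2019)]{mtz} I. Mironov, K. Talwar and L. Zhang. R\'enyi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.
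\bibitem[Paouris and Valettas(2018)]{pv} G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.}, 46, 2018.
\bibitem[Papernot and Steinke(2022)]{ps} N. Papernot and T. Steinke. Hyperparameter tuning with R\'enyi differential privacy. \emph{ICLR}, 2022.
\bibitem[Schuchardt and Kalinin(2026)]{sk} J. Schuchardt and N. Kalinin. Sampling-free privacy accounting for matrix mechanisms under random allocation. arXiv:2601.21636, 2026.
\bibitem[Zhu et al.(2022)]{zdw} Y. Zhu, J. Dong and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:cross}}

\subsection{Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:1d}]
Define $h(z)=\inf\{s:Q(F\le s)\ge\Phi(z)\}$. This function is finite and nondecreasing, and $h(Z)$ has the law of $F$ because $\Phi(Z)$ is uniform.

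Let $a,b\in\R$ and $t\in[0,1]$. The sets $A=\{F\le h(a)\}$ and $B=\{F\le h(b)\}$ are closed and convex, with $Q(A)\ge\Phi(a)$ and $Q(B)\ge\Phi(b)$. By convexity of $F$,
$$
tA+(1-t)B\subset\{F\le th(a)+(1-t)h(b)\}.
$$
By Theorem~\ref{thm:ehr}, the set on the right has measure at least $\Phi(ta+(1-t)b)$. Hence $h(ta+(1-t)b)\le th(a)+(1-t)h(b)$.

Finally, $H_\veps(P\|Q)=\E(e^{h(Z)}-e^\veps)_+$. The set $\{h>\veps\}$ is an upper half-line, the empty set or $\R$, which gives \eqref{eq:R}.
\end{proof}

In the rest of the paper, $h$ and $R$ are the functions of Lemma~\ref{lem:1d}.

\begin{lem}\label{lem:roc}
Let $\mu>0$. If $R(z_0)\le\Pb(z_0-\mu)$, then $R(z)\le\Pb(z-\mu)$ for all $z\le z_0$.
\end{lem}

\begin{proof}
Let $\ell(z)=\mu z-\mu^2/2$ and
$$
J(z)=\int_{-\infty}^z(e^h-e^\ell)\,\varphi=\Pb(z-\mu)-R(z).
$$
Then $J(\infty)=0$. Suppose that $J(z_1)<0\le J(z_0)$ for some $z_1<z_0$. There is then a point $a<z_1$ with $h(a)<\ell(a)$, and a point $b\in(z_1,z_0)$ with $h(b)>\ell(b)$. Since $h-\ell$ is convex, it is positive on $[b,\infty)$. Thus $J(\infty)>J(z_0)\ge0$, a contradiction.
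\end{proof}

\subsection{The Crossing Argument}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Suppose $H_\veps(P\|Q)>g_\mu(\veps)$ for some $\veps<\veps_0$. We show that the same strict inequality holds at $\veps_0$. By \eqref{eq:R}, there is $z_1$ with
\begin{equation}\label{eq:z1}
R(z_1)-e^\veps\Pb(z_1)>g_\mu(\veps).
\end{equation}
By \eqref{eq:gauss}, this implies $R(z_1)>\Pb(z_1-\mu)$. Let $z_0=\veps_0/\mu+\mu/2$, the maximizer in \eqref{eq:gauss} at $\veps_0$.

If $z_0\ge z_1$, Lemma~\ref{lem:roc} gives $R(z_0)>\Pb(z_0-\mu)$. Therefore
$$
H_{\veps_0}(P\|Q)\ge R(z_0)-e^{\veps_0}\Pb(z_0)>g_\mu(\veps_0).
$$
If $z_0<z_1$, then $\Pb(z_1)<\Pb(z_0)$, and \eqref{eq:z1} gives
\begin{align*}
H_{\veps_0}(P\|Q)&\ge R(z_1)-e^\veps\Pb(z_1)-(e^{\veps_0}-e^\veps)\Pb(z_1)\\
&>g_\mu(\veps)-(e^{\veps_0}-e^\veps)\Pb(z_0)\\
&\ge\Pb(z_0-\mu)-e^{\veps_0}\Pb(z_0)=g_\mu(\veps_0).\qedhere
\end{align*}
\end{proof}

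\section{Proof of Theorem~\ref{thm:ext} and of the Corollaries in Section 3.2}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
(a) If $h$ is constant, then $P=Q$ and we take $\nu=\tau=0$. Otherwise $h(z)\to\infty$ as $z\to\infty$, by convexity. Also $h$ takes a negative value, because $\E e^{h(Z)}=1$. So there is $z_0$ with $h(z_0)=\veps_0$.

Consider the lines $\ell_\nu(z)=\veps_0+\nu(z-z_0)$. As $\nu$ increases from $0$ to $\infty$, the integral $\int_{-\infty}^{z_0}e^{\ell_\nu}\varphi$ decreases continuously from $e^{\veps_0}\Phi(z_0)$ to $0$. Since $h\le\veps_0$ on $(-\infty,z_0]$, we can choose $\nu\ge0$ such that
$$
J(z):=\int_{-\infty}^z(e^h-e^{\ell_\nu})\,\varphi\qquad\text{satisfies}\qquad J(z_0)=0 .
$$

We claim that $J\ge0$ everywhere. The function $h-\ell_\nu$ is convex and vanishes at $z_0$, so
$$
s(z)=\frac{h(z)-\ell_\nu(z)}{z-z_0}
$$
is nondecreasing on $\R\setminus\{z_0\}$. On $(-\infty,z_0)$, the difference $h-\ell_\nu$ is therefore first nonnegative and then nonpositive, where either part may be empty. As $J(-\infty)=J(z_0)=0$, we get $J\ge0$ on $(-\infty,z_0]$. Moreover, $J(z_0)=0$ forces $h(z_1)\le\ell_\nu(z_1)$ for some $z_1<z_0$, that is, $s(z_1)\ge0$. Hence $h\ge\ell_\nu$ on $(z_0,\infty)$, and $J\ge0$ there as well.

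Now $e^{\ell_\nu(z)}\varphi(z)=c\,\varphi(z-\nu)$ for a constant $c>0$, and $1-c=J(\infty)\ge0$. Put $\tau=1-c$. Then
$$
R(z)=1-(1-\tau)\Phi(z-\nu)-J(z).
$$
Comparing \eqref{eq:R} with \eqref{eq:gnt} proves the inequality for all $\veps$. At $\veps_0$ both suprema are attained at $z_0$, because $h$ and $\ell_\nu$ are nondecreasing and equal $\veps_0$ there. Since $J(z_0)=0$, the two values agree.

(b) Let the first step have $\gamma_1=1$ and $\sigma_1=1/\nu$, or $\gamma_1=0$ if $\nu=0$. Let the second have $\gamma_2=\tau$ and $\sigma_2=\sigma$. The resulting pair is a post-processing of $G_{\nu,\tau}$: send a real output $y$ to $(y,Z)$ with a fresh $Z$, and send $\bot$ to a draw from $\N(\nu,1)\otimes\N(1/\sigma,1)$. This proves domination.

As $\sigma\to0$, the probabilities of the event $\{y_1>z\text{ or }y_2>1/(2\sigma)\}$ under the two distributions tend to $1-(1-\tau)\Phi(z-\nu)$ and $\Pb(z)$. Since $z$ is arbitrary, the profiles converge to \eqref{eq:gnt}.
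\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:env}]
(a) Let $\veps\ge0$, and take any $\mu'>0$ with $g_{\mu'}(\veps)\ge H_\veps(P\|Q)$. Such values exist because $H_\veps(P\|Q)<1$. Theorem~\ref{thm:cross} gives $H_{-\veps}(P\|Q)\le g_{\mu'}(-\veps)$. Applying \eqref{eq:flip} to both pairs yields $H_\veps(Q\|P)\le g_{\mu'}(\veps)$. The infimum of the right side over the admissible $\mu'$ is $H_\veps(P\|Q)$.

(b) The first claim follows from Theorem~\ref{thm:cross} and part (a). For the second, we may assume $a<1$. Write $a=\Pb(z)$ and $\veps=\mu z-\mu^2/2$, so that $\veps\le\veps_0$. The true positive rate is at most $e^\veps a+g_\mu(\veps)=\Pb(z-\mu)$.

(c) The upper bound follows from Theorem~\ref{thm:cross} and the monotonicity of profiles in $\veps$. One step with $\gamma=1$ and $\sigma=1/\mu$ attains it for $\veps\le\veps_0$. For $\veps>\veps_0$, apply Theorem~\ref{thm:ext}(b) to $G_{0,\delta_0}$, whose profile equals $\delta_0$ on $[0,\infty)$.
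\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
Fix the outputs of the earlier runs. By Theorem~\ref{thm:ext}(a), run $i$ is dominated by some $G_{\nu,\tau}$ with $g_{\nu,\tau}(\veps_i)\le\delta_i$. Since $g_{\nu,\tau}\ge\max\{g_{\nu,0},\tau\}$, we have $\nu\le\mu_i$ and $\tau\le\delta_i$. So $G_{\mu_i,\delta_i}$ dominates run $i$ for every history.

In the product of these pairs, a symbol $\bot$ occurs under the first distribution with probability $\bar\tau=1-\prod_i(1-\delta_i)$. Otherwise the output is a Gaussian vector whose mean has norm $\mu$. The product thus has profile $g_{\mu,\bar\tau}$, which by \eqref{eq:gnt} is at most $g_\mu+\bar\tau\le g_\mu+\sum_i\delta_i$.

For $\veps\ge0$, the profile of the reversed pair is no larger. Indeed, this holds for the approximating pairs of Theorem~\ref{thm:ext}(b) by Corollary~\ref{cor:env}(a), and it passes to the limit by \eqref{eq:flip}.
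\end{proof}

\section{Proof of Theorem~\ref{thm:rdp}}

\subsection{Auxiliary Lemma}

The following is a one-dimensional case of the inequality of \citet{harge}. We include a direct proof.

\begin{lem}\label{lem:harge}
For every convex $u:\R\to[0,\infty)$ and every $v\in\R$,
$$
\E[u(Z)\mid Z>v]\le\E\,u(Z+\lambda(v)).
$$
\end{lem}

\begin{proof}
The densities $p_0(x)=\varphi(x)\mathbf 1\{x>v\}/\Pb(v)$ and $p_1(x)=\varphi(x-\lambda(v))$ have the same mean. On $(v,\infty)$, the ratio $p_0/p_1$ is a constant multiple of $e^{-\lambda(v)x}$, so it is bounded and decreases to zero. Hence there is $b>v$ such that $p_0>p_1$ on $(v,b)$ and $p_0\le p_1$ elsewhere.

We may assume $\int up_1<\infty$, and then $\int up_0<\infty$. Let $\ell$ be the affine function that agrees with $u$ at $v$ and $b$. By convexity, $(u-\ell)(p_1-p_0)\ge0$ everywhere. Since $\int\ell\,(p_1-p_0)=0$, integration gives the claim.
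\end{proof}

\subsection{The Conversion}

\begin{proof}[Proof of Theorem~\ref{thm:rdp}]
Write $\beta=\alpha-1$. For $v\ge w$ define
\begin{align*}
\nu&=\lambda(v)/\beta, & z&=v+\nu,\\
c&=e^{\beta(\mu^2-\nu^2)/2}, & \psi&=\nu v+\nu^2/2+\log c,
\end{align*}
all regarded as functions of $v$. At $v=w$ we have $\nu=\mu$, $c=1$ and $\psi=\veps^*$. The map $v\mapsto z(v)$ is increasing, with range $[w+\mu,\infty)$.

\medskip\noindent\emph{Step 1: a tail bound.} We claim that
\begin{equation}\label{eq:tail}
R(z(v))\le c(v)\,\Pb(v),\qquad v\ge w .
\end{equation}
Fix $v$ and let $u(x)=\exp\big(h(x+\nu)-\nu x-\nu^2/2\big)$. This function is convex, being the exponential of a convex function. Substituting $y=x+\nu$ in the definition of $R$, and then using Lemma~\ref{lem:harge} and Jensen's inequality, we get
$$
R(v+\nu)=\int_v^\infty u\,\varphi\le\Pb(v)\,\E\,u(Z+\beta\nu)\le\Pb(v)\,\big(\E\,u(Z+\beta\nu)^\alpha\big)^{1/\alpha}.
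$$
The variable $Z+\alpha\nu$ has density $\varphi(y)\,e^{\alpha\nu y-\alpha^2\nu^2/2}$. Therefore
\begin{align*}
\E\,u(Z+\beta\nu)^\alpha
&=\int\exp\Big(\alpha h(y)-\alpha\nu(y-\nu)-\frac{\alpha\nu^2}2+\alpha\nu y-\frac{\alpha^2\nu^2}2\Big)\varphi(y)\,dy\\
&=e^{-\alpha\beta\nu^2/2}\,\E e^{\alpha h(Z)}\le e^{\alpha\beta(\mu^2-\nu^2)/2}=c^\alpha .
\end{align*}
This proves \eqref{eq:tail}.

\medskip\noindent\emph{Step 2: $\psi$ is increasing.} Let $r=\lambda(v)-v=\E[Z-v\mid Z>v]$. The conditional density of $Z-v$ is proportional to $e^{-vx}\varphi(x)$ on $x>0$. Since $v\ge0$, the factor $e^{-vx}$ is nonincreasing, so $0<r\le\lambda(0)=\sqrt{2/\pi}$. From $\lambda'=\lambda r$ we obtain $\nu'=\nu r$, and hence
$$
\psi'=\nu+\nu'\,(v+\nu-\beta\nu)=\nu\,(1+r\nu-r^2)\ge\mu\,(1-2/\pi)>0 .
$$
So $\psi$ increases from $\veps^*$ to $\infty$ on $[w,\infty)$.

\medskip\noindent\emph{Step 3: parts (a) and (b).} Fix $v_0\ge w$, put $\veps=\psi(v_0)$, and let
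$$
\Psi(v)=c(v)\Pb(v)-e^\veps\,\Pb(z(v)).
$$
We have $c'=-c\lambda\nu'$ and $z'=1+\nu'$, so $(c\Pb)'=-c\,\varphi(v)\,z'$. Also $c\,\varphi(v)=e^\psi\varphi(z)$. Thus
$$
\Psi'(v)=z'(v)\,\varphi(z(v))\,\big(e^\veps-e^{\psi(v)}\big).
$$
By Step 2, $\Psi$ attains its maximum over $[w,\infty)$ at $v_0$. Together with \eqref{eq:tail}, this gives
$$
R(y)-e^\veps\Pb(y)\le\Psi(v_0)\qquad\text{for }y\ge w+\mu .
$$

Next let $y\le w+\mu$. At $v=w$, inequality \eqref{eq:tail} reads $R(w+\mu)\le\Pb(w)$. Lemma~\ref{lem:roc} then gives
$$
R(y)-e^\veps\Pb(y)\le\Pb(y-\mu)-e^\veps\Pb(y).
$$
The derivative of the right side is $\varphi(y)(e^\veps-e^{\mu y-\mu^2/2})$. It is nonnegative on this range, because $\mu y-\mu^2/2\le\veps^*\le\veps$. So the right side is at most its value at $w+\mu$, which is $\Psi(w)\le\Psi(v_0)$.

By \eqref{eq:R} and \eqref{eq:gauss}, with $c$ and $\nu$ evaluated at $v_0$,
$$
H_\veps(P\|Q)\le\Psi(v_0)=c\,\big[\Pb(v_0)-e^{\nu v_0+\nu^2/2}\,\Pb(v_0+\nu)\big]=c\,g_\nu(\nu v_0+\nu^2/2).
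$$
This proves (b). The case $v_0=w$ is $H_{\veps^*}(P\|Q)\le g_\mu(\veps^*)$, and Theorem~\ref{thm:cross} extends it to all $\veps\le\veps^*$. One step with $\gamma=1$ and $\sigma=1/\mu$ attains equality. This proves (a).

\medskip\noindent\emph{Step 4: part (c).} Let $\veps>\veps^*$ and $v=\veps/\mu-\mu/2$. Then $v>w$, so we can choose $\kappa$ with
$$
\frac1{\lambda(v)}<\kappa<\frac1{\beta\mu}.
$$
For small $s>0$, put $\mu_s=\mu+\kappa s$ and $L_0=e^{\mu_sZ-\mu_s^2/2}$. Choose $t>0$ with $\E(t-L_0)_+=s$, and note that $t\to0$ as $s\to0$. The function $L=\max\{L_0,t\}/(1+s)$ has mean one and is log-convex in $Z$, so it is the likelihood ratio of a log-convex pair.

Since $\max\{L_0,t\}^\alpha\le L_0^\alpha+\alpha t^\beta(t-L_0)_+$, we have
$$
\log\E L^\alpha\le\frac{\alpha\beta\mu^2}2+\alpha s\,(\beta\mu\kappa-1)+o(s).
$$
The R\'enyi bound therefore holds for small $s$. The event $\{Z>v+\mu\}$ shows that the profile of this pair at $\veps$ is at least
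$$
\frac{\Pb(v-\kappa s)}{1+s}-e^\veps\Pb(v+\mu)=g_\mu(\veps)+s\,\Pb(v)\,(\kappa\lambda(v)-1)+o(s),
$$
which exceeds $g_\mu(\veps)$ for small $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:line}]
Let $1<\alpha'<\alpha$. We may assume $D_\alpha(P\|Q)=\alpha\mu^2/2$ with $0<\mu<\infty$. For $a>1$, the identity $x^a=a(a-1)\int_0^\infty(x-t)_+\,t^{a-2}\,dt$ gives
$$
e^{(a-1)D_a(P\|Q)}=a(a-1)\int_\R H_\veps(P\|Q)\,e^{(a-1)\veps}\,d\veps .
$$
Put $k(\veps)=H_\veps(P\|Q)-g_\mu(\veps)$. Then $\int k(\veps)e^{(\alpha-1)\veps}d\veps=0$, and we must show that $\int k(\veps)e^{(\alpha'-1)\veps}d\veps\le0$.

This is clear if $k\le0$ everywhere. Otherwise, by Theorem~\ref{thm:cross}, the set $\{k>0\}$ is an upper half-line. Its endpoint $\veps_c$ is finite, because the first integral vanishes. Hence $k(\veps)\,e^{(\alpha'-\alpha)(\veps-\veps_c)}\le k(\veps)$ for all $\veps$. Multiplying by $e^{(\alpha-1)\veps}$ and integrating completes the proof.
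\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:tune}]
Let the output $y$ of one run consist of its hyperparameters, its model and an independent uniform number used to break ties. Let $S$ and $S'$ be the laws of $y$ on two neighboring datasets, taken in either order. Averaging Corollary~\ref{cor:env}(b) over the candidate gives
\begin{equation}\label{eq:run}
\max\{H_s(S\|S'),\,H_s(S'\|S)\}\le g_\mu(s),\qquad 0\le s\le\veps_0 .
\end{equation}
Let $p(y)$ and $p'(y)$ be the probabilities, under $S$ and $S'$, that a fresh run beats $y$. On the event $K\ge1$, the selected run has distribution $A(dy)=f'(1-p(y))\,S(dy)$, where $f$ is the probability generating function of $K$. Define $A'$ in the same way. The event $K=0$ contributes equally on both datasets and can be ignored.

We check that $f'(1-p)\le e^\Delta f'(1-p')$ for every $y$. For Poisson $K$, the ratio of these derivatives is $e^{m(p'-p)}$, and $p'-p\le g_\mu(0)=2\Phi(\mu/2)-1$ by \eqref{eq:run}. For truncated negative binomial $K$, the ratio is the $(1+\eta)$-th power of
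$$
\frac{\zeta+(1-\zeta)p'}{\zeta+(1-\zeta)p}
\le\frac{\zeta+(1-\zeta)g_\mu(s)+e^s(1-\zeta)p}{\zeta+(1-\zeta)p}
\le\max\big\{1+(\zeta^{-1}-1)g_\mu(s),\,e^s\big\},
$$
for any $s\in[0,\veps_0]$.

Since $0\le f'\le m$ on $[0,1]$, every event $E$ satisfies
$$
A(E)-e^{\veps_0+\Delta}A'(E)\le\int_Ef'(1-p(y))\,(S-e^{\veps_0}S')(dy)\le m\,H_{\veps_0}(S\|S')\le m\delta_0 .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:split}]
Compare $X$ with $X\cup\{x\}$, and condition on which records of $X$ belong to the tuning set. It suffices to prove the bounds under this conditioning.

Let $W$ be the law of both outputs on $X$. On $X\cup\{x\}$ the law is $V=qV_1+(1-q)V_2$, according to whether $x$ is used for tuning or for the final run. By Theorem~\ref{thm:tune} and post-processing, $V_1$ and $W$ satisfy the $(\veps_0+\Delta,m\delta_0)$-DP inequalities in both orders. The laws $V_2$ and $W$ have the same first stage, so by Corollary~\ref{cor:env}(b) they satisfy the $(\veps_0,\delta_0)$-DP inequalities in both orders. For every event $E$ we get
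$$
V(E)\le e^{\veps_0}(1-q+qe^\Delta)\,W(E)+(1-q+qm)\,\delta_0 .
$$
In the other order,
$$
e^{\veps_0}V(E)\ge qe^{-\Delta}\big(W(E)-m\delta_0\big)+(1-q)\big(W(E)-\delta_0\big).
$$
With $b=1-q+qe^{-\Delta}$ and $q'=qe^{-\Delta}/b$, this reads
$$
W(E)\le\frac{e^{\veps_0}}b\,V(E)+(1-q'+q'm)\,\delta_0 .
$$
The Cauchy--Schwarz inequality gives $1/b\le1-q+qe^\Delta$. Since $q'\le q$ and $m\ge1$, the claim follows.
\end{proof}

\end{document}
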